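# Spurious Minimizers and a Regularity Threshold for Newton-unrolled ODE-nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ODE-nets that take one step of an implicit collocation scheme per observation and solve its stage equations by $L$ unrolled Newton iterations. For networks with uniform analytic bounds, Zhu, Bertalan, Zhu, Tang and Kevrekidis showed that this unrolling moves the learning target by only $O(h^{2^{L+1}-1})$. We examine how far the analyticity hypothesis can be weakened. For $L\ge2$ and no derivative bound, we prove that every continuous vector field is a locally uniform limit of networks whose mean-square loss tends to zero, whichever system produced the data. Under a sufficiently large fixed Lipschitz bound, nondegenerate smooth limits can miss the implicit scheme by order $h^{L+1}$ and no more. This is the exponent of fixed-point iteration. For one-stage schemes and the uniform loss, the exponent $2^{L+1}-1$ holds on bounded sets of $C^r$, in all dimensions, if and only if $r\ge 2-2^{-L}$. In that setting and for $r\ge3/2$, zero loss determines the field to order exactly $h^{r2^L}$ in the worst case. With fixed-point iteration it determines a bounded continuous field to all orders.

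**Key words.** learning dynamics, ODE-nets, implicit schemes, Newton iteration, lower bounds

**MSC codes.** 37M10, 65L06, 65L09, 65H10

## 1. Introduction

An ODE-net recovers an unknown vector field by placing a neural network inside a numerical integrator and fitting the output to observed states [5, 13]. The integrator influences the result. Under analyticity assumptions, the network approximates the Inverse Modified Differential Equation (IMDE), the perturbed system whose numerical solution reproduces the data [15].

An implicit integrator also needs an inner solver. Zhu, Bertalan, Zhu, Tang and Kevrekidis [14] analysed ODE-nets in which $L$ solver iterations are unrolled. With step size $h$, the resulting IMDE differs from that of the exactly solved scheme by $O(h^{L+1})$ for fixed-point iteration and by $O(h^{2^{L+1}-1})$ for Newton iteration. Their estimates cover both solvers under one hypothesis: the learned field is analytic and bounded on a fixed complex ball. Training does not enforce this hypothesis.

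The two solvers use the network differently. Fixed-point iteration reads its values, while Newton iteration also reads its Jacobian, which can change substantially while the values hardly move. A network can therefore fit the data by misdirecting the solver. We quantify this effect for one integration step per observation.

- **No derivative bound.** For every implicit collocation scheme and $L\geq2$, vanishing mean-square loss places no restriction on the limit of the networks (Theorem 3.1).
- **A Lipschitz bound $\Lambda$.** For the same schemes and loss, with $L\geq 2$, $\Lambda$ large and $h\Lambda$ small, the error left by the unrolling has size $h(h\Lambda)^L$. We prove upper and lower bounds for nondegenerate smooth limits (Theorem 3.2). For fixed $\Lambda$, order $p$ then requires $L\ge p-1$, instead of $2^{L+1}-1\ge p$.
- **A $C^r$ bound.** For one-stage schemes and the uniform loss, fixed-point unrolling needs only a bounded continuous field. Newton unrolling keeps its exponent exactly when $r\ge2-2^{-L}$ (Theorems 3.4 and 3.5, Corollary 3.6).

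These results are consistent with [14], since our examples have no uniform bound on a fixed complex ball. They concern what a small loss guarantees. We make no claim about which networks a particular optimizer finds.

### 1.1. Related works

The IMDE is the series used for modifying integrators in [4]. It was applied to Runge–Kutta ODE-nets in [15], to multistep networks in [16], and to unrolled implicit schemes in [14]. The forward order of Runge–Kutta methods with a truncated inner iteration was analysed in [9] for a given smooth field.

Other sources of nonuniqueness are known. The examples in [15, 16] use aliasing, a second root of the step equation, or a parasitic root of a multistep method. Multistep discovery is studied further in [10], and artifacts of the stability function in [12]. These effects belong to the integration scheme and occur when it is evaluated exactly. Ours is created by the inner solver, and it occurs even for implicit Euler. Langer [11] proves nonuniqueness for losses that take finitely many measurements of a network and its derivatives. Our losses use a whole ball of noise-free data, so denser sampling does not remove the examples.

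Several ingredients are borrowed. That a uniformly small perturbation can prescribe a gradient on most of a domain is the idea of Alberti's theorem [1], and it is related to convex integration [6]. Prescribing one Newton orbit by interpolation is a known way to build worst cases [3]. Here a single field must control the orbits of almost a whole ball of initial points, with a bounded derivative in the Lipschitz case. We also use rank-one secant matrices [2] and the iteration over shrinking balls from [15].

## 2. Problem setup

Let $f$ be a smooth vector field on $\mathbb R^D$ with flow $\phi_t$. The data are the pairs $(x,\phi_h(x))$ for $x$ in a closed ball $\Omega=\bar B(x_0,r_1)$, and we assume that these trajectories exist. Put $\Omega_1=\bar B(x_0,r_1+1)$. When convenient, we cut $f$ off away from $\Omega_1$ and the trajectories.

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. On tuples, $|\cdot|$ is the maximum over the entries. The supremum norm over a set $S$ is $\|\cdot\|_S$, and $\|\cdot\|=\|\cdot\|_{\mathbb R^D}$. For noninteger $r$, $C^r$ is the Hölder class.

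The scheme is a collocation method [7] with distinct nodes in $[0,1]$. Its nonzero nodes are $c_1,\dots,c_I$, with $I\ge1$. A zero node, if present, has index $0$; otherwise we put $a_{i0}=b_0=0$. For a field $g$, the stages $V=(v_1,\dots,v_I)$ and the output are

$$
v_i=x+ha_{i0}g(x)+h\sum_{j=1}^Ia_{ij}g(v_j),\qquad
\Psi_g(x,V)=x+hb_0g(x)+h\sum_{j=1}^Ib_jg(v_j). \tag{2.1}
$$

With exact stages, the output is denoted by $\Phi_{h,g}(x)$. This class contains the implicit Euler, midpoint and trapezoidal rules and all Gauss, Radau IIA and Lobatto IIIA methods. The *one-stage schemes* are

$$
v=x+ahg(v),\qquad \Phi_{h,g}(x)=x+hg(v),\qquad 0<a\le1. \tag{2.2}
$$

Let $A=(a_{ij})_{1\le i,j\le I}$, $\alpha=\max_i\sum_{j\ge0}|a_{ij}|$ and $\mu=\sum_{j\ge0}|b_j|$. We use the following properties.

> **(C)** The matrix $A$ is invertible, the vectors $c,Ac,\dots,A^{I-1}c$ form a basis, no entry of $Ac$ is zero, and $b_{j_0}\ne0$ for some $j_0\ge1$.

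Indeed, with componentwise powers, collocation gives $Ac^k=c^{k+1}/(k+1)$. This holds for $0\le k<I$ if $0$ is not a node, and for $1\le k\le I$ if it is. The first two claims follow by Vandermonde's determinant. With at least two nodes, $Ac=c^2/2$ and $\sum b_jc_j=1/2$. With one node, $Ac=c^2$ and $b_1=1$.

For a tuple $J=(J_1,\dots,J_I)$ of $D\times D$ matrices, define $W=\mathcal N_g(x,V,J)$ by

$$
w_i=x+ha_{i0}g(x)+h\sum_{j=1}^Ia_{ij}\big(g(v_j)+J_j(w_j-v_j)\big). \tag{2.3}
$$

We call $J$ *regular* if the matrix $\mathcal M(J)=(\delta_{ij}\mathrm{Id}-ha_{ij}J_j)_{i,j}$ of this system is invertible. This holds whenever $h\alpha|J|<1$.

As in [14], both solvers start at $V^0=(x,\dots,x)$. They set $V^{l+1}=\mathcal N_g(x,V^l,J^l)$ and return $\Phi^L_{h,g}(x)=\Psi_g(x,V^L)$. Fixed-point iteration uses $J^l=0$, and Newton iteration uses $J_j^l=g'(v_j^l)$. A singular update is skipped; nothing below depends on this convention.

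The mean-square loss and the uniform loss are

$$
\mathcal L^L(g)=\frac1{h^2}\int_\Omega|\Phi^L_{h,g}(x)-\phi_h(x)|^2\,dx,\qquad
\mathcal L^L_\infty(g)=\frac1h\|\Phi^L_{h,g}-\phi_h\|_\Omega .
$$

The first is the population form of the one-step training loss of [14]. The second is the real counterpart of the loss in its error estimates.

A *network* $f_\theta$ is a tanh network with two hidden layers of arbitrary width. We use the theorem that tanh networks with one hidden layer approximate any $C^1$ map and its derivative uniformly on compact sets [8].

## 3. Limits of Inverse Modified Error Analysis

### 3.1. The estimates for analytic networks

The IMDE of $\Phi_h^L$ is the unique formal series $f_h=\sum_kh^kf_k$ with $\Phi^L_{h,f_h}=\phi_h$. Let $\hat f_h$ be the corresponding series for $\Phi_h$. A superscript $K$ denotes truncation after $h^K$. For fixed $K$, Taylor's theorem gives

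$$
\|\Phi^L_{h,f_h^K}-\phi_h\|_\Omega+\|\Phi_{h,\hat f_h^K}-\phi_h\|_\Omega=O(h^{K+2}). \tag{3.1}
$$

Theorem 3.3 of [14] states that, as formal series,

$$
f_h-\hat f_h=O(h^{L+1})\ \text{ (fixed-point)},\qquad f_h-\hat f_h=O(h^{2^{L+1}-1})\ \text{ (Newton)}. \tag{3.2}
$$

Suppose that $f$ and $f_\theta$ are analytic and bounded by a fixed constant on a fixed complex ball. Theorem 3.1 of [14] then bounds $|f_\theta(x_0)-f_h^{K(h)}(x_0)|$ by a subexponentially small term plus $\frac{\mathrm e}{\mathrm e-1}$ times the uniform loss on a smaller complex ball. By its Theorem 3.4, a scheme of order $p$ learns $f$ to order $p$, up to the loss, once the exponent in (3.2) reaches $p$.

### 3.2. Main results

We first drop all derivative bounds.

**Theorem 3.1 (Newton unrolling can fit any data with any limiting field).** *Fix a scheme (2.1) with Newton iteration, a true field $f$ and a step $h>0$. For every continuous $\bar g:\mathbb R^D\to\mathbb R^D$ there are networks $f_{\theta_n}$ such that*

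$$
f_{\theta_n}\to\bar g\ \text{ locally uniformly},\qquad \mathcal L^L(f_{\theta_n})\to0\ \text{ for every }L\ge2 .
$$

*Proof.* See Appendix B.3. ∎

This cannot happen with fixed-point iteration. Its iterates pass to locally uniform limits, so $\bar g$ would itself have zero loss.

Next we bound the first derivative. Call $\bar g$ *$(L,\Lambda)$-attainable* if there are networks with

$$
\|f_{\theta_n}'\|_{\Omega_1}\le\Lambda,\qquad \|f_{\theta_n}-\bar g\|_{\Omega_1}\to0,\qquad \mathcal L^L(f_{\theta_n})\to0
$$

for Newton iteration. We measure $\bar g$ by its residual in the exactly solved scheme,

$$
\mathcal R(\bar g)=\|\Phi_{h,\bar g}-\phi_h\|_\Omega/h .
$$

**Theorem 3.2 (Under a Lipschitz bound, each Newton iteration gains one factor $h\Lambda$).** *For every scheme (2.1) and $m\ge1$ there is $\kappa\in(0,1)$ with the following property. Let $L\ge2$ and $1/\kappa\le\Lambda\le\kappa/h$. Let $\bar g\in C^2(\mathbb R^D)$ satisfy*

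$$
\|\bar g\|,\ \|\bar g'\|,\ \|\bar g''\|\le m,\qquad |\bar g(x)|\ge\frac1m\ \text{ and }\ |\bar g'(x)^{-1}|\le m\ \text{ on }\Omega. \tag{3.3}
$$

*Then*

$$
\mathcal R(\bar g)\le h(\kappa h\Lambda)^L
\quad\Longrightarrow\quad \bar g\text{ is }(L,\Lambda)\text{-attainable}
\quad\Longrightarrow\quad \mathcal R(\bar g)\le h(h\Lambda/\kappa)^L .
$$

*Proof.* See Appendix B.4. ∎

The error that this permits can be a constant drift, which does not average out along trajectories.

**Corollary 3.3 (Lower bound for the learning error).** *Fix a scheme (2.1) and $L\ge2$. Suppose that $f\neq0$ and $f'$ is invertible on $\Omega$. There is $\kappa>0$ such that, for all small $h$ and $1/\kappa\le\Lambda\le\kappa/h$, every field*

$$
\hat f_h^{L+1}+w,\qquad w\in\mathbb R^D,\quad |w|\le \frac{h(\kappa h\Lambda)^L}{4\mu},
$$

*is $(L,\Lambda)$-attainable.*

*Proof.* See Appendix B.4. ∎

At any point of $\Omega$, one of the fields with drifts $\pm w$ is at distance at least $|w|$ from $f$. For fixed $\Lambda$, the guaranteed order of learning is thus at most $L+1$. For $\Lambda=\kappa/h$, where the stage iteration still contracts, it is at most $1$ for every fixed $L\geq 2$.

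We now turn to higher regularity, one-stage schemes and the uniform loss. For $L\ge1$ and real $r\ge1$, put

$$
\beta=1-\frac1r,\qquad n_i=2^{L-i+1}-1+i,\qquad
\sigma_L(r)=\min_{\substack{1\le i\le L\\ i\beta<1}}\frac{n_i}{1-i\beta}.
$$

Then $\sigma_L(1)=L+1$, and

$$
\sigma_L(r)=r2^L\qquad\text{if }r\ge\tfrac32\text{ or }L=1. \tag{3.4}
$$

To see (3.4), note that the term $i=1$ equals $r2^L$. If $\beta\ge1/3$, only $i=2$ can compete. When it occurs, its term is at least $2^{L-1}/(1-2\beta)\ge2^L/(1-\beta)$.

**Theorem 3.4 (Error estimates without analyticity).** *Fix a one-stage scheme (2.2), a smooth $f$, integers $L\geq1$ and $K\ge0$, and $m>0$.*

*(i) For fixed-point iteration, every continuous $g$ with $\|g\|_{\Omega_1}\le m$ satisfies*

$$
|g(x_0)-f_h^K(x_0)|\le Ch^{K+1}+\frac{\mathrm e}{\mathrm e-1}\mathcal L^L_\infty(g).
$$

*(ii) For Newton iteration and $r\geq1$, every $g$ with $\|g\|_{C^r(\Omega_1)}\le m$ satisfies*

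$$
|g(x_0)-f_h^K(x_0)|\le C\big(h^{K+1}+h^{\sigma_L(r)}\big)+\frac{\mathrm e}{\mathrm e-1}\mathcal L^L_\infty(g).
$$

*Both hold for $h<h_0$, with $C$ and $h_0$ independent of $g$ and $h$.*

*Proof.* See Appendix B.5. ∎

The lower bound comes from the following quadratic system in dimension $L+1$:

$$
\dot y_1=1,\qquad \dot y_k=y_{k-1}^2\quad(2\le k\le L),\qquad \dot z=z. \tag{3.5}
$$

Its IMDE sums to a polynomial field, computed in Appendix A and also denoted by $\hat f_h$. Let $\xi_n$ be the root of $\tan\xi=\xi$ in $\big((2n+1)\pi,(2n+\frac32)\pi\big)$, and let $\mathbf e_z$ be the last coordinate vector.

**Theorem 3.5 (Newton unrolling has a plane of exact minimizers).** *Consider (3.5) and a one-stage scheme with $L\ge1$ Newton iterations. Let*

$$
h=h_n=\log\Big(1+\frac1{a\sqrt{1+\xi_n^2}}\Big),\qquad \omega=\frac{\xi_n}{(ah)^{2^L-1}} .
$$

*For all $\varepsilon,\varphi\in\mathbb R$, the field $g=\hat f_h+\varepsilon\cos(\omega y_L+\varphi)\,\mathbf e_z$ satisfies $\Phi^L_{h,g}=\phi_h$ on all of $\mathbb R^{L+1}$.*

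*Consequently, given $r\ge1$ and $m>\|f\|_{C^r(\Omega_1)}$, there is $k>0$ such that, for all large $n$, two fields with zero loss and $C^r(\Omega_1)$ norm at most $m$ differ at $x_0$ by at least $kh^{r2^L}$.*

*Proof.* See Appendix B.6. ∎

Hence the exponent in Theorem 3.4(ii) is optimal in the range (3.4), even if $f_h^K$ is replaced by any other target. The special steps serve only to keep $f$ fixed. For any small $h$, the same proof works with $\dot z=\nu z$ and $\nu=h_n/h\in[1,2]$.

**Corollary 3.6 (The regularity threshold is $2-2^{-L}$).** *Fix a one-stage scheme with $L\geq1$ Newton iterations, $r\ge1$ and $K\ge2^{L+1}-2$. The estimate*

$$
|g(x_0)-\hat f_h^K(x_0)|\le C\big(h^{2^{L+1}-1}+\mathcal L^L_\infty(g)\big)
$$

*holds for every smooth $f$ in every dimension, uniformly for small $h$ and for $g$ in bounded sets of $C^r(\Omega_1)$, if and only if $r\ge2-2^{-L}$.*

*Proof.* The condition says that $r2^L\ge2^{L+1}-1$, and it implies $r\ge3/2$. Sufficiency follows from Theorem 3.4(ii), (3.4) and (3.2). Necessity follows from Theorem 3.5. ∎

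## 4. Steering the unrolled iteration

Theorems 3.1 and 3.2 rest on one principle: outside a small set of data points, the Jacobians in the Newton iteration can be treated as free controls.

A *control* of length $N\geq2$ is a sequence $J^0,\dots,J^{N-1}$ of regular tuples in which the entries of $J^0$ are equal. This restriction is needed because all stages start at the same point. The *orbit* from $x$ under a field $g_0$ is

$$
W^0=(x,\dots,x),\qquad W^{l+1}=\mathcal N_{g_0}(x,W^l,J^l).
$$

The control is *nondegenerate at $x$* if $g_0(x)\ne0$ and $w_j^{l+1}\ne w_j^l$ for all $j$ and $1\le l\le N-2$. For a number $\lambda>0$, the *bounded case* means that

$$
\|g_0'\|<\lambda,\qquad J_j^0=g_0'(x),\qquad |J^l|<\lambda\quad(1\le l<N). \tag{4.1}
$$

**Lemma 4.1 (Controls are realized by uniformly small perturbations).** *Let $g_0\in C^1(\mathbb R^D)$, let $X\subset\Omega$ be measurable, and let $\mathcal O\subset\mathbb R^D\times(\mathbb R^{DI})^N$ be open. Suppose that each $x\in X$ has a nondegenerate control with $(x,W^1,\dots,W^N)\in\mathcal O$. Then for every $\varepsilon>0$ there are $g\in C^1(\mathbb R^D)$ and a compact $\mathcal K\subset X$ such that:*

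- *$\|g-g_0\|<\varepsilon$ and $\operatorname{meas}(X\setminus\mathcal K)<\varepsilon$;*
- *for $x\in\mathcal K$, the first $N$ Newton steps of $g$ are regular and $(x,V^1,\dots,V^N)\in\mathcal O$;*
- *in the bounded case, $\|g'\|\le9\lambda$.*

*Proof.* See Appendix B.1. ∎

The construction runs backwards through the iterations. Each Jacobian needed in a step is stored on a fine lattice of small balls of small total volume. A slight change in the preceding Jacobian then sends every stage into a ball that carries the right matrix.

**Lemma 4.2 (From controls to networks).** *Let $g_0\in C^1(\mathbb R^D)$ with $\|g_0\|\le R$, let $X\subset\Omega$ be measurable, $0<\varepsilon<1$ and $S\subset\{2,\dots,N\}$. Suppose that each $x\in X$ has a nondegenerate control with*

$$
|\Psi_{g_0}(x,W^l)-\phi_h(x)|<h\varepsilon\qquad(l\in S). \tag{4.2}
$$

*Then for every compact $\Omega'$ there is a network with*

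$$
\|f_\theta-g_0\|_{\Omega'}<\varepsilon,\qquad \mathcal L^l(f_\theta)\le C\big(\varepsilon+\operatorname{meas}(\Omega\setminus X)\big)\quad(l\in S),
$$

*where $C$ depends only on $R$, $f$, $h$, $\Omega$ and the scheme. In the bounded case we also have $\|f_\theta'\|_{\Omega'}\le10\lambda$.*

*Proof.* See Appendix B.2. ∎

The adaptive algorithm of [14] monitors the loss and the mean-square difference $\delta$ between $\Phi_h^L/h$ and $\Phi_h^{L+1}/h$. In population form, $\delta\le2(\mathcal L^L+\mathcal L^{L+1})$. For $L\geq2$, both quantities therefore tend to zero along the networks of Theorem 3.1. Without a derivative bound, their smallness does not certify the learned field.

## 5. Examples

### 5.1. A linear system

Take $\dot y=1$, $\dot z=z$ and implicit Euler with one Newton iteration. For $n=1$ we have $\xi_1\approx10.904$, $h\approx0.0874$ and $\omega\approx124.8$. With the exact values from Theorem 3.5, every system

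$$
\dot y=1,\qquad \dot z=\frac{1-\mathrm e^{-h}}h\,z+\varepsilon\cos(\omega y+\varphi)
$$

reproduces the data on the whole plane, however large $\varepsilon$ is. Exactly solved implicit Euler has only one such field, namely $(\mathrm{id}-\phi_{-h})/h$, which is the case $\varepsilon=0$.

### 5.2. The damped pendulum

Consider the system $\dot p=-0.2p-8.91\sin q$, $\dot q=p$ used in [14]. Corollary 3.3 applies on every closed disc that avoids the equilibria and the lines $\cos q=0$. Take the sixth-order Gauss method with two Newton iterations. Under uniform analytic bounds, [14] gives an error $O(h^6)$ up to the loss. Under a sufficiently large fixed Lipschitz bound, networks with arbitrarily small mean-square loss can have a drift of order $h^3$.

## Summary

The exponent $2^{L+1}-1$ of Newton unrolling depends on regularity that the loss does not supply. For collocation schemes, $L\geq2$ and the mean-square loss, it falls to $L+1$ under a large fixed Lipschitz bound. With no derivative bound, no error estimate survives. For one-stage schemes and the uniform loss, the exponent holds exactly from $C^{2-2^{-L}}$ upward.

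Two questions remain open here. For $L\ge2$ and $1\le r<3/2$, we have not determined the best exponent for the uniform loss; it lies between $\sigma_L(r)$ and $r2^L$. We have also not treated several integration steps per observation.

## Appendix A. Calculation of the IMDE of (3.5)

Put $\tau=ah$ and $\gamma=a(\mathrm e^h-1)$. The flow of (3.5) is given by $z(t)=\mathrm e^tz$ and $y_k(t)=y_k+p_k(t,y_1,\dots,y_{k-1})$, where

$$
p_1=t,\qquad p_k=\int_0^t\big(y_{k-1}+p_{k-1}(s,\cdot)\big)^2\,ds .
$$

For $k\geq2$, the polynomial $p_k(h,\cdot)/h$ is monic and quadratic in $y_{k-1}$.

The map $\psi=\mathrm{id}+a(\phi_h-\mathrm{id})$ multiplies $z$ by $1+\gamma$. It adds to each $y_k$ a polynomial in $h,y_1,\dots,y_{k-1}$, and so does its inverse. Define

$$
\hat f_h=h^{-1}(\phi_h-\mathrm{id})\circ\psi^{-1}.
$$

Then $\psi(x)=x+\tau\hat f_h(\psi(x))$, so $\psi(x)=(y^*,z^*)$ is the exact stage and $\Phi_{h,\hat f_h}=\phi_h$. This field is analytic in $h$ near $0$, so its Taylor series is the IMDE. Its components have the following form:

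- The first component is $1$.
- For $2\le k\le L$, component $k$ is a monic quadratic in $y_{k-1}$ whose coefficients depend only on $h,y_1,\dots,y_{k-2}$.
- The last component is $\lambda_hz$, where $\tau\lambda_h=\gamma/(1+\gamma)$.

The Newton matrices are triangular with nonzero diagonal. We claim that the Newton iterates satisfy

$$
y_k^l=y_k^*\quad(k\le l\le L),\qquad y_{l+1}^l=y_{l+1}^*-\tau^{2^{l+1}-1}\quad(l<L). \tag{A.1}
$$

For $l=0$ this says $y_1=y_1^*-\tau$. Assume it for $l$. For $k\le l+1$, the arguments of component $k$ are exact at iteration $l$. Induction on $k$ shows that they do not move in the next step, and hence $y_k^{l+1}=y_k^*$. For $k=l+2\le L$, only the argument $y_{l+1}$ moves, by $d=\tau^{2^{l+1}-1}$. Linearizing a monic quadratic omits exactly $d^2$. Thus $y_{l+2}^{l+1}=y_{l+2}^*-\tau d^2$, which proves (A.1).

The $z$ equation is solved in one iteration. Therefore $\Phi^L_{h,\hat f_h}=\phi_h$ as well, and $f_h=\hat f_h$ for this system.

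## Appendix B. Proofs

We use two formulas for the step (2.3). First, if $V=(x,\dots,x)$ and every $J_j$ equals $H$, then $W$ is a rational function of $H$. For $h\alpha|H|<1$,

$$
w_i=x+\sum_{\ell\ge0}h^{\ell+1}(A^\ell c)_i\,H^\ell g(x). \tag{B.1}
$$

Second, let $d=\mathcal N_g(x,V,0)-V$ be the defect of $V$, and put $\Delta=W-V$. Equation (2.3) reads $\Delta_i-d_i=h\sum_ja_{ij}J_j\Delta_j$. If all $\Delta_j\ne0$, it is satisfied by the secant matrices

$$
J_j=\frac{\big(A^{-1}(\Delta-d)\big)_j\,\Delta_j^{\top}}{h\,|\Delta_j|^2}, \tag{B.2}
$$

where $A^{-1}$ acts on the stage index.

For a smooth $1$-periodic function $T$ and $\omega\ge1$, we write

$$
U_\omega(y)=\omega^{-1}\big(T(\omega y_1),\dots,T(\omega y_D)\big).
$$

Then $\|U_\omega\|\to0$ as $\omega\to\infty$, and $U_\omega'(y)=\operatorname{diag}(T'(\omega y_k))$. If a $1$-periodic set has measure $\delta$ per period, then the points $y\in\Omega$ with some $\omega y_k$ in that set have measure at most $C_\Omega\delta$.

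### B.1. Proof of Lemma 4.1 (Controls are realized by uniformly small perturbations)

**Lemma B.1 (Small changes of a Jacobian reach every phase).** *Let $\Theta(Q)=\mathcal N_g(x,V,J+Q)$ for $|Q|<\eta$, where all these $J+Q$ are regular. Assume one of the following:*

*(a) $Q$ ranges over all tuples, and $\Theta(0)_j\ne v_j$ for all $j$.*

*(b) $V=(x,\dots,x)$, $g(x)\ne0$, and $J$ and $Q$ each have equal entries.*

*Then for every $\rho>0$ and all sufficiently large $\omega$, the set $\{\omega\Theta(Q)\}+\mathbb Z^{DI}$ meets every open ball of radius $\rho$.*

*Proof.* We first show that $k\cdot\Theta$ is nonconstant for every nonzero $k=(k_1,\dots,k_I)\in\mathbb R^{DI}$.

In case (a), differentiating (2.3) at $Q=0$ gives

$$
\mathcal M(J)\dot W=\Big(h\sum_ja_{ij}\dot Q_j(w_j-v_j)\Big)_i .
$$

The map $\dot Q\mapsto\dot W$ is onto, because $A$ is invertible and all $w_j-v_j$ are nonzero.

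In case (b), suppose that $k\cdot\Theta$ is constant. As a rational function of the common matrix $H$, it is then constant near $H=0$ too. Put $\tilde k_\ell=\sum_i(A^\ell c)_ik_i$. By (B.1), $\tilde k_\ell\cdot H^\ell g(x)=0$ for all $H$ and all $\ell\ge1$. Taking $H=uu^\top$ with $|u|=1$ gives

$$
(\tilde k_\ell\cdot u)(u\cdot g(x))=0\quad\text{for all such }u .
$$

Hence $\tilde k_\ell=0$. By (C), $Ac,\dots,A^Ic$ form a basis, so $k=0$.

A nonconstant analytic function on a connected open set has nonzero gradient almost everywhere. If $Q$ is uniformly distributed, $k\cdot\Theta(Q)$ therefore has a density. The Riemann–Lebesgue lemma gives

$$
\mathbb E\,\mathrm e^{2\pi\mathrm i\omega k\cdot\Theta(Q)}\to0\qquad(k\in\mathbb Z^{DI}\setminus\{0\}).
$$

By Weyl's criterion, the law of $\omega\Theta(Q)$ modulo $\mathbb Z^{DI}$ tends to the uniform law. Cover the torus by finitely many open balls of radius $\rho/2$. For large $\omega$ each has positive mass, which proves the lemma. ∎

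*Proof of Lemma 4.1.* We use the following selection rule, which follows from the Lindelöf property and inner regularity. Suppose that each point of a bounded measurable set has a parameter value that works on a relative neighbourhood. Then a working parameter can be chosen locally constant, with finitely many values, on a compact subset of nearly full measure.

Fix a small $\delta>0$. Also fix a smooth $1$-periodic $T$ with $T'=1$ on $[0,1-\delta]$.

**Step 1: plans.** For $1\le n\le N$, a *plan of depth $n$* consists of:

- a compact set $Z$ and a $C^1$ field $g$ that equals $g_0$ outside $Z$;
- a compact set $\mathcal K\subset X$;
- a locally constant matrix $F$ and locally constant tuples $J^1,\dots,J^{n-1}$ on $\mathcal K$.

Its orbit from $x\in\mathcal K$ is computed with $\mathcal N_g$. Step $0$ uses $g_0'(x)+F(x)$ for all stages. Steps $1\le l<n$ use $J^l(x)$. Steps $n\le l<N$ use the true Jacobians $g'(w_j^l)$. For every $x\in\mathcal K$ and every $j$ we require:

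- **(P1)** All steps are regular, and $(x,W^1,\dots,W^N)\in\mathcal O$.
- **(P2)** $w_j^{l+1}\ne w_j^l$ for $1\le l\le n-2$.
- **(P3)** $w_j^l\notin Z$ for $0\le l<n$, and $w_j^l\in\operatorname{int}Z$ for $n\le l<N$.

The hypothesis and the selection rule give a plan of depth $N$ with $g=g_0$, $Z=\emptyset$ and $\operatorname{meas}(X\setminus\mathcal K)<\delta$. In the bounded case it has $F=0$.

Every plan has a *tolerance* $\eta\in(0,\delta)$ in the following sense. Conditions (P1)–(P3) persist at each $x\in\mathcal K$ if the prescribed matrices change by at most $\eta$ and $g$ is replaced by a $C^1$ field $\tilde g$ with

$$
\tilde g=g\ \text{ on }Z,\qquad \|\tilde g-g\|\le\eta .
$$

This follows from continuity and compactness, since the derivative of $\tilde g$ is read only in $\operatorname{int}Z$. We decrease $\eta$ so that all the perturbed points $w_j^{n-1}$ stay in a fixed ball $B$ and at distance at least $\eta$ from $Z$. In the bounded case we also require that the inequalities $|J^l|<\lambda$ persist and that $\eta\|T'\|<\lambda$.

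**Step 2: from depth $n\geq2$ to depth $n-1$.** Let $H_1,\dots,H_q$ be the finitely many matrices that occur in $J^{n-1}$. Choose disjoint closed balls $\bar B(p_k,2\rho)$, $1\le k\le q$, in the open unit cube, with total measure less than $\delta$.

For a large integer $\omega$ and a shift $t\in[0,1]^D$, consider the closed balls of radius $2\rho/\omega$ centred at

$$
p=(p_k+t+\nu)/\omega,\qquad \nu\in\mathbb Z^D .
$$

Such a ball has *label* $H_k$, and its *core* is the concentric open ball of half the radius. Retain the finitely many balls that meet $B$ and miss $Z$. Let $\tilde Z$ be their union with $Z$.

Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on the unit ball, supported in the open ball of radius $2$, and with $|\nabla\chi|\le2$. On each retained ball put

$$
\tilde g(y)=g_0(y)+\chi\Big(\frac{\omega(y-p)}\rho\Big)\big(g_0(p)+H_k(y-p)-g_0(y)\big).
$$

Elsewhere put $\tilde g=g$. Then $\tilde g'=H_k$ on the core. For large $\omega$, uniformly in $t$, we have $\|\tilde g-g\|\le\eta$ and the balls have diameter less than $\eta$. In the bounded case, on these balls,

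$$
|\tilde g'|\le|(1-\chi)g_0'+\chi H_k|+\frac{2\omega}\rho\cdot2\lambda\cdot\frac{2\rho}\omega\le9\lambda .
$$

For $x\in\mathcal K$, let $\Theta_x(Q)$ be the value of $W^{n-1}$ when the tuple used in step $n-2$ is changed by $Q$, with $|Q|<\eta$. Lemma B.1 applies to it. Case (a) holds for $n\ge3$ by (P2), and case (b) holds for $n=2$ because $g(x)=g_0(x)\neq0$.

Let $\mathcal K_\omega$ be the set of $x\in\mathcal K$ for which $\{\omega\Theta_x(Q)\}+\mathbb Z^{DI}$ meets every open ball of radius $\rho$. It is relatively open, because the torus is compact. Each $x$ belongs to it for all large $\omega$. By dominated convergence we can fix $\omega$ with $\operatorname{meas}(\mathcal K\setminus\mathcal K_\omega)<\delta$.

A given point lies in one of the new balls only for a set of shifts of measure less than $\delta$. By Fubini's theorem we can fix $t$ so that

$$
\operatorname{meas}\{x\in\mathcal K:\ \text{some }w_j^l(x)\text{ with }l\le n-2\text{ lies in a new ball}\}\le NI\delta\operatorname{meas}(\Omega).
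$$

Discard this set and $\mathcal K\setminus\mathcal K_\omega$.

For each remaining $x$, replacing $g$ by $\tilde g$ changes neither $W^0,\dots,W^{n-2}$ nor $\Theta_x$. Choose $Q$ so that, for every $j$, the point $\Theta_x(Q)_j$ lies in a core with label $J_j^{n-1}(x)$. These cores belong to retained balls, by the choice of $B$ and $\eta$.

Step $n-1$ is now a true Newton step of $\tilde g$. By the tolerance, (P1)–(P3) hold at depth $n-1$ for $\tilde g$ and $\tilde Z$. The same $Q$ works for nearby $x$, so the selection rule gives a plan of depth $n-1$. The measure lost is $O(\delta)$, with a constant depending only on $N$, $I$ and $\Omega$.

**Step 3: the initial Jacobian.** We reach a plan of depth $1$, for which $\mathcal K\cap Z=\emptyset$. Let $F_i$ be the values of $F$. Choose smooth cutoffs $0\le\chi_i\le1$ with disjoint compact supports that miss $Z$, such that $\chi_i=1$ near $\{F=F_i\}$. Add to $g$ the field

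$$
u=\sum_i\chi_iF_iU_\omega .
$$

For large $\omega$, this perturbation is within the tolerance. On a compact subset of $\mathcal K$ whose complement in $\mathcal K$ has measure $O(\delta)$, we have $(g+u)'(x)=g_0'(x)+F(x)$. There the whole orbit is the Newton orbit of $g+u$.

In the bounded case, $F$ was changed only once, in passing from depth $2$ to depth $1$. Hence $\|T'\|\max_i|F_i|<\lambda$. For large $\omega$ this gives $|(g+u)'|\le2\lambda$ on the support of $u$.

The total change of the field and the total measure discarded are $O(\delta)$. Taking $\delta$ small finishes the proof. ∎

### B.2. Proof of Lemma 4.2 (From controls to networks)

Apply Lemma 4.1 with the open set $\mathcal O$ defined by (4.2). This gives $g$ and $\mathcal K$, with $\|g\|\le R+1$.

Put $R'=2(R+1)$. Approximate $\operatorname{artanh}(g/R')$, taken componentwise, by a network $G$ with one hidden layer, and set $f_\theta=R'\tanh G$. This network has two hidden layers and is bounded by $R'\sqrt D$ on $\mathbb R^D$. It can be made arbitrarily close to $g$ in $C^1$ on any compact set.

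Take that set to be a neighbourhood of $\Omega'$ and of all Newton orbits of $g$ from $\mathcal K$. For a close enough approximation, the Newton orbits of $f_\theta$ from $\mathcal K$ are regular, stay in the neighbourhood and satisfy (4.2). We can also ensure $|f_\theta-g_0|<\varepsilon$ there, and $|f_\theta'|\le10\lambda$ in the bounded case.

For $l\in S$, the quantity $|\Phi^l_{h,f_\theta}-\phi_h|/h$ is then at most $(1+\mu)\varepsilon$ on $\mathcal K$. On the rest of $\Omega$ it is at most

$$
\mu R'\sqrt D+\|\phi_h-\mathrm{id}\|_\Omega/h,
$$

wherever the iterates lie. Integration gives the claim. ∎

### B.3. Proof of Theorem 3.1 (Any data and any limiting field)

Fix $N\ge2$, $\varepsilon>0$ and a closed ball $\Omega'\supset\Omega$. Choose a nonzero polynomial field $P$ with $\|P-\bar g\|_{\Omega'}<\varepsilon$. The set $X=\{x\in\Omega:P(x)\ne0\}$ has full measure in $\Omega$. Put

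$$
z(x)=\frac{(\phi_h(x)-x)/h-b_0P(x)}{b_{j_0}},\qquad R_0=\|z\|_\Omega+1 .
$$

Using cutoffs, choose a smooth $g_0$ with

$$
g_0=P\ \text{ on }\Omega',\qquad g_0(y)=y-q_l\ \text{ on }B(q_l,R_0)\quad(2\le l\le N).
$$

If these balls are far from each other and from $\Omega'$, we can have $\|g_0\|\le R$ with $R$ independent of their positions. Place them at distance more than $h\alpha R$ from $\Omega$.

Fix $x\in X$. Let $Y^l$ be the tuple with entry $q_l+z(x)$ in position $j_0$ and $q_l$ in the other positions. Then $\Psi_{g_0}(x,Y^l)=\phi_h(x)$.

Call $V$ *unsettled* if every entry of its defect $d$ under $g_0$ is nonzero. From an unsettled $V$, one regular step with all $\Delta_j\ne0$ can reach a dense set of tuples. Indeed, for the matrices (B.2), $\det\mathcal M(J)$ is a rational function of $\Delta$. It equals $1$ at $\Delta=d$, so it is nonzero on a dense set.

Take $J_j^0=t\,\mathrm{Id}$ with $t$ large. Since $A$ is invertible, this step is regular, and

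$$
w_i^1=x+h\big((\mathrm{Id}-htA)^{-1}c\big)_i\,g_0(x)\to x\qquad(t\to\infty).
$$

The defect of $W^1$ tends to $(hc_ig_0(x))_i$, so $W^1$ is unsettled for large $t$.

Every tuple near $Y^l$ is also unsettled. Its entries are farther than $h\alpha R$ from $x$, while those of $\mathcal N_{g_0}(x,V,0)$ are within $h\alpha R$ of $x$. We can therefore choose $W^2,\dots,W^N$ in turn, arbitrarily close to $Y^2,\dots,Y^N$.

Thus (4.2) holds on $X$ for $S=\{2,\dots,N\}$, with any positive tolerance and the same $g_0$. Lemma 4.2 gives a network with $\|f_\theta-\bar g\|_{\Omega'}<2\varepsilon$ and $\mathcal L^l(f_\theta)<\varepsilon$ for $2\le l\le N$. Now take $N=n$ and $\varepsilon=1/n$, and let $\Omega'$ increase to $\mathbb R^D$. ∎

### B.4. Proofs of Theorem 3.2 and Corollary 3.3 (Lipschitz networks)

In the proof of the theorem, constants depend only on $m$ and the scheme. By decreasing $\kappa$, we may take $\Lambda$ as large, and $h\Lambda$ and $h$ as small, as these constants require. In particular, $m\le\Lambda$ and $h\alpha\Lambda\le1/8$. The exact stages $V^*(x)$ of $\bar g$ then exist uniquely by contraction, are continuous in $x$, and lie within $h\alpha m$ of $x$.

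**Attainable fields have small residual.** Let $g$ be a network with $\|g'\|_{\Omega_1}\le\Lambda$ and $\zeta=\|g-\bar g\|_{\Omega_1}\le1$. For $x\in\Omega$, put $E^l=V^l-V^*$. While the entries of $V^l$ lie in $\Omega_1$, the step is regular, and subtracting (2.1) from (2.3) gives

$$
|E^{l+1}|\le h\alpha\big(\zeta+m|E^l|+\Lambda|E^l|+\Lambda|E^{l+1}|\big).
$$

Hence $|E^{l+1}|\le4h\alpha\Lambda|E^l|+2h\alpha\zeta$. By induction, all iterates lie in $\Omega_1$ and

$$
|E^l|\le h\alpha m(4h\alpha\Lambda)^l+4h\alpha\zeta .
$$

It follows that

$$
|\Phi^L_{h,g}(x)-\Phi_{h,\bar g}(x)|/h\le\mu\big(\zeta+m|E^L|\big).
$$

Along a sequence that attains $\bar g$, we have $\zeta\to0$, and a subsequence of the outputs tends to $\phi_h$ almost everywhere. By continuity, $\mathcal R(\bar g)\le\mu\alpha m^2h(4\alpha h\Lambda)^L$. This proves the second implication for small $\kappa$.

**Fields with small residual are attainable.** Put $\lambda=\Lambda/30\ge m$ and fix $\varepsilon\in(0,1)$. Choose a smooth $1$-periodic $T$ with $|T'|\le1$, and with $|T'|=1$ outside a set of measure $\varepsilon$ per period. Set

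$$
g_0=\bar g+\lambda U_\omega,\qquad \zeta=\|g_0-\bar g\| .
$$

Then $\|g_0'\|\le2\lambda$. With $h$, $\Lambda$ and $L$ fixed, we can make $\zeta$ as small as we wish by increasing $\omega$.

Let $X$ be the set of $x\in\Omega$ where $\Sigma=U_\omega'(x)$ has all diagonal entries $\pm1$. Then $\operatorname{meas}(\Omega\setminus X)\le C_\Omega\varepsilon$. We construct a control for each $x\in X$.

*The first step.* Use $J_j^0=g_0'(x)=\bar g'(x)+\lambda\Sigma$, and put $E^1=(e^1_j)=W^1-V^*$. We have $v_j^*=x+hc_j\bar g(x)+O(h^2)$. For $\zeta\le h$, formula (B.1) therefore gives

$$
e_j^1=h^2\lambda(Ac)_j\,\Sigma\bar g(x)+O(h^2+h^3\lambda^2).
$$

The matrix $\Sigma$ is an isometry, $\lambda$ is large and $h\lambda$ is small. By (C) and (3.3), there are constants $k_1,k_2>0$ with

$$
k_1h^2\lambda\le|e_j^1|\le k_2h^2\lambda\qquad\text{for all }j .
$$

*The intermediate points.* Let $\gamma=\vartheta h\lambda$, where the constant $\vartheta\in(0,1)$ is fixed below. Put $\varrho_l=\gamma^{l-1}h^2\lambda$. For $1\le l<L$, set $E^l=\gamma^{l-1}E^1$ and $W^l=V^*+E^l$.

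*The last point.* Let $W^L=V^*+E^L$, where $E^L$ has entry $u$ in position $j_0$ and zeros elsewhere. We have $\Psi_{\bar g}(x,W^L)=\phi_h(x)$ provided that

$$
\bar g(v_{j_0}^*+u)-\bar g(v_{j_0}^*)=y,\qquad y=\frac{\phi_h(x)-\Phi_{h,\bar g}(x)}{hb_{j_0}} .
$$

Consider the map

$$
u\mapsto u-\bar g'(x)^{-1}\big(\bar g(v_{j_0}^*+u)-\bar g(v_{j_0}^*)-y\big)
$$

on the ball $|u|\le k_2\varrho_L$. Its Lipschitz constant is at most $m^2(h\alpha m+k_2\varrho_L)\le1/2$. It maps the ball to itself if

$$
\mathcal R(\bar g)\le\frac{|b_{j_0}|k_2}{2m}\varrho_L=\frac{|b_{j_0}|k_2}{2m}\,\vartheta^{L-1}h(h\lambda)^L .
$$

The hypothesis implies this when $30\kappa\le\min\{\vartheta,|b_{j_0}|k_2/(2m)\}$. The fixed point gives the required $W^L$, with $|E^L|\le k_2\varrho_L$.

*The matrices.* For $1\le l<L$, use (B.2) with $\Delta=E^{l+1}-E^l$ and the defect $d$ of $W^l$ under $g_0$. Since $\gamma\le h\lambda$ is small,

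$$
|\Delta_j|\ge(k_1-k_2\gamma)\varrho_l\ge k_1\varrho_l/2 .
$$

The stage equation for $V^*$ gives $|d+E^l|\le h\alpha(m|E^l|+\zeta)$. Hence, for $\zeta\le\varrho_L$,

$$
|\Delta-d|\le\big(k_2\gamma+h\alpha(mk_2+1)\big)\varrho_l .
$$

Thus $|J^l|\le C_1(\vartheta\lambda+1)$, where $C_1\geq1$ is independent of $\vartheta$ and $L$. Take $\vartheta=1/(2C_1)$ and $\lambda\ge2C_1$. Then $|J^l|\le\lambda$, so these steps are regular.

For small $\zeta$, the control is nondegenerate and satisfies (4.2) with $N=L$ and $S=\{L\}$. It satisfies (4.1) with $3\lambda$ in place of $\lambda$, and $\|g_0\|\le m+1$. Lemma 4.2 yields a network with

$$
\|f_\theta'\|_{\Omega_1}\le30\lambda=\Lambda,\qquad \|f_\theta-\bar g\|_{\Omega_1}\le\varepsilon+\zeta,\qquad \mathcal L^L(f_\theta)=O(\varepsilon).
$$

Letting $\varepsilon$ and $\zeta$ tend to zero proves the theorem. ∎

*Proof of Corollary 3.3.* Choose $m$ so that $f$ satisfies (3.3) with $m/2$ in place of $m$, and take $\kappa$ from the theorem. The fields $\bar g=\hat f_h^{L+1}+w$ differ from $f$ by $O(h)$ in $C^2$. They therefore satisfy (3.3) for small $h$.

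Adding $w$ changes the exact stages by at most $2h\alpha|w|$ and the output by at most $2h\mu|w|$. By (3.1) and $\kappa\Lambda\ge1$,

$$
\mathcal R(\bar g)\le2\mu|w|+O(h^{L+2})\le h(\kappa h\Lambda)^L
$$

for small $h$. Theorem 3.2 applies. ∎

### B.5. Proof of Theorem 3.4 (Error estimates without analyticity)

Constants here are independent of $g$ and $h$, and $h$ is small. Put $F=f_h^K$ and $u=g-F$, and write

$$
\varepsilon(\rho)=\|u\|_{\bar B(x_0,\rho)} .
$$

The field $F$ is bounded in every $C^k(\Omega_1)$, uniformly in $h$. Hence $\|u\|_{\Omega_1}\le C$, and in case (ii) also $\|u\|_{C^r(\Omega_1)}\le C$.

For $x\in\Omega$, let $v^l$ and $w^l$ be the iterates for $g$ and $F$, and put $d_l=|v^l-w^l|$. By induction on $l\le L$, the iterates are continuous in $x$ and lie within $C_0h$ of $x$, for some $C_0\ge1$.

Fix $\rho\geq0$ with $\rho+3C_0h\le r_1$, and let $y\in\bar B(x_0,\rho)$. The map $x\mapsto y+x-v^L(x)$ sends $\bar B(y,C_0h)$ into itself. Brouwer's theorem gives an $x$ in this ball with $v^L(x)=y$. For this $x$,

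$$
u(y)=\frac{\Phi^L_{h,g}(x)-\Phi^L_{h,F}(x)}h-\big(F(v^L)-F(w^L)\big).
$$

With (3.1), this gives

$$
|u(y)|\le\mathcal L'+Cd_L,\qquad \mathcal L'=\mathcal L_\infty^L(g)+Ch^{K+1}. \tag{B.3}
$$

All iterates from $x$ lie in $\bar B(x_0,\rho+2C_0h)$. Write $\bar\varepsilon=\varepsilon(\rho+3C_0h)$.

**Fixed-point iteration.** Here $d_0=0$ and $d_{l+1}\le Ch(d_l+\bar\varepsilon)$, so $d_L\le Ch\bar\varepsilon$. By (B.3),

$$
\varepsilon(\rho)\le\mathcal L'+\mathrm e^{-1}\varepsilon(\rho+3C_0h). \tag{B.4}
$$

**Newton iteration.** Let $\eta\le C$ be the supremum of $|u'|$ on $\bar B(x_0,\rho+2C_0h)$, and put $t_l=h^{2^{l+1}-1}$. Subtracting consecutive Newton equations for $F$ gives $|w^{l+1}-w^l|\le Ch|w^l-w^{l-1}|^2$. Hence $|w^{l+1}-w^l|\le Ct_l$.

With $G(v,w)=F(v)+F'(v)(w-v)$, we have

$$
v^{l+1}-w^{l+1}=ah\big[G(v^l,v^{l+1})-G(w^l,w^{l+1})+u(v^l)+u'(v^l)(v^{l+1}-v^l)\big].
$$

Since $\partial_wG=F'(v)$ and $\partial_vG=F''(v)(w-v,\cdot)$, the difference of the $G$ terms is at most $Cd_{l+1}+C(t_l+d_l)d_l$. Also $|v^{l+1}-v^l|\le Ct_l+d_l+d_{l+1}$. Absorbing the terms in $d_{l+1}$, we obtain

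$$
d_{l+1}\le Ch\big[(t_l+d_l)(d_l+\eta)+\bar\varepsilon\big]. \tag{B.5}
$$

Define $S_0=0$ and $S_{l+1}=h\eta(t_l+S_l)$, so that $S_l\le C\eta$. If $d_l\le C(h\bar\varepsilon+S_l)$, then

$$
(t_l+d_l)(d_l+\eta)\le C(t_l+S_l+h\bar\varepsilon)(\eta+h\bar\varepsilon)\le C\eta(t_l+S_l)+C\bar\varepsilon .
$$

By (B.5), the same bound holds for $l+1$. Therefore

$$
d_L\le C(h\bar\varepsilon+S_L),\qquad S_L=\sum_{i=1}^Lh^{n_i}\eta^i . \tag{B.6}
$$

We next bound $\eta$ by the size of $u$. Put $\sigma=\sigma_L(r)$ and $Y=\max\{\bar\varepsilon,C_2h^\sigma\}$, where $C_2$ is chosen below. Taylor's formula and equivalence of norms on polynomials give the interpolation inequality

$$
\eta\le C\big(Y/\ell+\ell^{r-1}\big)\qquad(0<\ell\le h).
$$

Take $\ell=\min\{h,Y^{1/r}\}$. There are two cases.

- If $Y\ge h^r$, then $\eta\le CY/h$. Since $\eta\le C$ and $n_i\ge2$, we get $S_L\le ChY$.
- If $Y<h^r$, then $\eta\le CY^\beta$. Terms with $i\beta\ge1$ are at most $Ch^2Y$. For $i\beta<1$, the definition of $\sigma$ gives
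$$
h^{n_i}Y^{i\beta}\le C_2^{\,i\beta-1}h^{n_i-\sigma(1-i\beta)}Y\le C_2^{\,i\beta-1}Y .
$$

Choose $C_2$ large and then $h_0$ small. By (B.6), the term $Cd_L$ in (B.3) is at most $Y/\mathrm e$. Thus (B.4) holds with $\mathcal L'+C_2h^\sigma$ in place of $\mathcal L'$.

**Conclusion.** Iterate (B.4) from $\rho=0$ for $\lfloor r_1/(3C_0h)\rfloor$ steps. In case (i) this gives

$$
|u(x_0)|\le\frac{\mathrm e}{\mathrm e-1}\mathcal L'+C\mathrm e^{-r_1/(3C_0h)} .
$$

In case (ii) there is an additional term $Ch^\sigma$. The exponential is $O(h^{K+1})$, which proves both estimates. ∎

### B.6. Proof of Theorem 3.5 (A plane of exact minimizers)

We use the notation of Appendix A. Let $g=\hat f_h+u(y_L)\mathbf e_z$, where $u\in C^1(\mathbb R)$. The Newton matrices remain triangular with the same diagonal, and the iterates of $y$ are unchanged.

Put $d=\tau^{2^L-1}$ and $t=y_L^*-d$. By (A.1), the last iteration moves $y_L$ from $t$ to $t+d$. Its $z$ equation is

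$$
(1-\tau\lambda_h)z^L=z+\tau\big(u(t)+d\,u'(t)\big).
$$

The last component of the output is $z+h\lambda_hz^L+hu(t+d)$. The output is exact for $u=0$, and $\tau\lambda_h/(1-\tau\lambda_h)=\gamma$. Therefore

$$
\Phi^L_{h,g}(x)-\phi_h(x)=h\Big[u(t+d)+\gamma\big(u(t)+d\,u'(t)\big)\Big]\mathbf e_z .
$$

For $u(t)=\mathrm e^{\mathrm i\xi t/d}$, the bracket vanishes identically if and only if

$$
\mathrm e^{\mathrm i\xi}+\gamma(1+\mathrm i\xi)=0 .
$$

For $h=h_n$ we have $\gamma=(1+\xi_n^2)^{-1/2}$. The definition of $\xi_n$ gives $\cos\xi_n=-\gamma$ and $\sin\xi_n=-\gamma\xi_n$, so $\xi=\xi_n$ solves this equation. The bracket is linear in $u$ with real coefficients. It therefore vanishes for $u(t)=\varepsilon\cos(\omega t+\varphi)$, which proves the first assertion.

As $n\to\infty$, we have $h_n\sim1/(2\pi an)$ and $\xi_n\sim1/\tau$. Hence $\omega\sim\tau^{-2^L}$. The perturbation has $C^r$ norm at most $C|\varepsilon|\omega^r$, and $\hat f_h\to f$ in $C^r(\Omega_1)$.

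For small $k$ and large $n$, both fields with $\varepsilon=\pm kh^{r2^L}$ thus have $C^r(\Omega_1)$ norm at most $m$. Choose $\varphi$ so that the cosine equals $1$ at $x_0$. The two fields then differ there by $2kh^{r2^L}$. ∎
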